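# On the Convergence of Tsetlin Machines When the Voting Target Cannot Be Met

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tsetlin Machine (TM) trains $m$ conjunctive clauses until every positive input collects $T$ votes. Its known convergence proofs for several sub-patterns need this target to be met, so that training stops. We analyze the opposite case, where clauses are scarce and move between sub-patterns forever. Jiao, Zhang, Granmo and Abeyrathna conjectured that XOR is then still learnt if the granularity $s$ is large and $T$ is not too close to $m$. We prove that, as $s\to\infty$, a TM whose automata have at least four states learns *every* non-constant Boolean function for *every* $T\ge m/K+1$, where $K$ is the number of positive inputs. The long-run probability that any input is misclassified is exponentially small in $m$, uniformly in $T$. For parity we determine exactly when this probability is zero, which settles the conjecture. We also show what $T$ achieves. For XOR with deep automata, and for parity with equiprobable negative inputs and a slight shortage of clauses, the long-run allocation of clauses minimizes a squared hinge loss. For XOR this yields a sharp value of $T/m$ above which the number of clauses needed is exponential in the depth of the automata.

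## 1 Introduction

The Tsetlin Machine (TM) [1] represents a class by a collection of conjunctive clauses, each built by a team of Tsetlin Automata (TAs) [2]. The teams interact through one mechanism only. A positive sample produces less feedback as its vote count approaches a target $T$, and none once the target is reached. The purpose is to spread a limited number of clauses over the sub-patterns of the class.

The mathematical study of TMs began with the IDENTITY and NOT operators [3]. Jiao, Zhang, Granmo and Abeyrathna [4] then treated XOR, where two sub-patterns compete for $m$ clauses, and obtained almost sure convergence for $T\le m/2$. Later work covers AND and OR [5], as well as $k$-bit inputs, irrelevant variables and wrong labels [6]. Conjunctions of any length are treated for a simplified learning rule in [7]. The noise-free convergence proofs for several sub-patterns all work by finding an absorbing state in which the target is met.

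With too few clauses no such state exists. This is the case in which the allocation mechanism has something to decide. Remark 2 of [4] conjectures that for $T>m/2$ both sub-patterns of XOR are still learnt, provided that $s$ is large and $T$ is not too close to $m$. A heuristic argument and simulations in [4] suggest that each sub-pattern keeps at least $m-T$ clauses. We know of no proof, and of no result that identifies the allocation. Indeed, Shende et al. [8] recently replaced the mechanism because it has no principled link to a loss function.

**Paper Contributions.** We study the stationary behavior of the TM of [4] as $s\to\infty$. Let $K$ be the number of positive inputs, and let each TA have $2N\ge4$ states.

- For every non-constant Boolean function and every $T\ge m/K+1$, the TM computes the function with a margin proportional to $m$, except with probability exponentially small in $m$ (Theorem 1). No upper bound on $T$ is needed.
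- For parity with $T>m/K$ and $T\ge2$, the failure probability vanishes if and only if $m>(K-1)(T-1)$ (Theorem 2). This proves the conjecture of [4] for $N\ge2$. For two-state TAs the failure probability does not vanish.
- In two regimes, we prove that the unmodified TM minimizes a squared hinge loss (Theorems 3 and 4). For XOR, we locate the value of $T/m$ at which the rarer sub-pattern is abandoned.

Counting powers of a small parameter in a perturbed Markov chain is a classical method [9, 10], and so is monotone coupling [11]. Powers of $1/s$ alone do not give our results, because correct and incorrect machines can have the same order of probability. The main work is to control the coefficients uniformly in $m$ and $T$.

**Paper Organization.** Section 2 reviews the TM and defines its long-run behavior. Section 3 states and proves the results, and Section 4 concludes. Two calculations are placed in the appendices.

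## 2 Review of the Tsetlin Machine

### 2.1 Tsetlin Automata and Clauses

We use the voting architecture with positive-polarity clauses, as in [4]. Inputs are points of $\{0,1\}^n$. Each of the $m$ clauses has one TA for each of the $2n$ literals. A TA has states $1,\dots,2N$, and it includes its literal when its state exceeds $N$. A clause is the conjunction of its included literals, and an empty clause is true during training.

Let $v(x)$ be the number of clauses that are true at $x$. The TM outputs 1 when $v(x)\ge Th$, where $Th$ is a decision threshold. The *minterm* of $x$ is the clause that includes exactly the $n$ literals true at $x$. A clause is *void* if it includes a literal and its negation.

### 2.2 The Training Process

Let $F:\{0,1\}^n\to\{0,1\}$ be non-constant. The points of $\mathcal P=F^{-1}(1)$ are *positive*, the others are *negative*, and $K=|\mathcal P|$. Two points are neighbors if they differ in one bit. A *component* is a connected component of $\mathcal P$ under this relation.

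Let $T$ be a positive integer and put $\varepsilon=1/s$. Each step independently draws a point $x$ with probability $p_x>0$.

**Type I Feedback.** If $x$ is positive, each clause is selected independently with probability $\max(T-v(x),0)/(2T)$. Each TA of a selected clause independently *slips* with probability $\varepsilon$. If both the clause and the literal are true at $x$, the TA moves up one state unless it slips. Otherwise it moves down one state if it slips.

**Type II Feedback.** If $x$ is negative, each clause is selected independently with probability $(T+\min(v(x),T))/(2T)$. In a selected clause that is true at $x$, every TA whose literal is false at $x$ moves up one state.

Moves beyond states $1$ and $2N$ are ignored. These rules restate Tables 1 and 2 of [4].

### 2.3 Long-Run Behavior

The TA states form a finite Markov chain. Every state has a self-loop, so from any initial state the distribution converges to a stationary distribution $\pi_s$. A *limit law* $\pi$ is any limit point of stationary distributions as $s\to\infty$, with all other parameters fixed. If $\pi(E)\ge\beta$ for every limit law, then for every initial state
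$$\liminf_{s\to\infty}\ \lim_{t\to\infty}\Pr(\text{the state at time }t\text{ is in }E)\ge\beta .$$

The *margin* is $M=\min_{x\in\mathcal P}v(x)$ if no negative point receives a vote, and $M=0$ otherwise. The TM computes $F$ exactly for every threshold with $1\le Th\le M$.

Unless stated otherwise, $N\ge2$, and $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$ with the other parameters fixed. Constants named $c,c_0,c_1,\dots$ do not depend on $m$, $T$ or $s$. We write $p_{\min}=\min_x p_x$.

## 3 Proof of the Convergence with Scarce Clauses

Subsection 3.1 shows that every function is learnt. Subsection 3.2 obtains exact results for parity, and Subsection 3.3 determines the allocation for XOR.

### 3.1 Arbitrary Boolean Functions

A positive point $x$ is *open* if $v(x)\le T-1$. A clause is *held* at $x$ if $x$ is open, the clause is the minterm of $x$, and its included TAs are in state $2N$.

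A state is at *rest* if it cannot change without a slip. Equivalently, no negative point has a vote, and every clause that is true at an open point is held there. In a rest state, a clause that is not held is *idle*. An idle clause is false at every open point. Two kinds of rest state are special.

- A *frozen* state has no open point. It is absorbing, and $M\ge T$.
- In a *locked* state, all clauses are held and all excluded TAs are in state 1. Its *allocation* is $a=(a_x)_{x\in\mathcal P}$, where $a_x=v(x)\le T-1$ and $\sum_x a_x=m$.

For $U\subseteq\mathcal P$ and a rest state, let $A_U$ be the number of clauses that are true somewhere in $U$.

A *burst* begins in a rest state with a step that contains a slip, and ends as soon as the chain is at rest again. Its *size* is its number of slips. A burst of size one is *simple*. Let $R$ be the limit, as $\varepsilon\to0$, of the transition matrix from the start of a burst to its end, with frozen states absorbing. The proof of Lemma 1 shows that the transitions of $R$ from non-frozen states are exactly those made by simple bursts.

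An *excursion* is a sequence of bursts from a locked state to the next locked or frozen state. Its *excess* is the sum of (size $-\,1$) over its bursts. The *rate* of a set of excursions from a locked state is the probability that the next step starts an excursion in that set.

The analysis consists of six lemmas and a theorem. Lemmas 3, 5 and 6 assume $m\le K(T-1)$, which is the same as $T\ge m/K+1$.

**Lemma 1.** *For $N\ge1$, every limit law is supported on rest states, and its support is a union of closed communicating classes of $R$.*

**Lemma 2.** *Let $C$ be an idle clause in a rest state. Some sequence of simple bursts, with all slips in $C$, ends in a frozen state or with $C$ void or a minterm. If $v(y)\le T-2$ for some positive $y$, then some such sequence ends with $C$ held and with all previously held clauses still held.*

**Lemma 3.** *Every limit law is supported on locked and frozen states. Excursions of excess at least $j$ have rate $O(\varepsilon^{j+1})$.*

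**Lemma 4.** *(a) Let $U$ be a union of components. A burst of size $j$ lowers $\min(A_U,T-1)$ by at most $j$, and a simple burst does not lower it.*

*(b) Suppose that, during an excursion, a clause ends some burst false on the whole of its initial component. Suppose it is held at the start of every burst up to and including the first such burst. Then it receives at least $2N-1$ slips in one of these bursts, or at least $N$ slips in each of two of them.*

**Lemma 5.** *In a locked state, let $C$ be held at $x$, and let a positive $y\ne x$ satisfy $(T-a_y-1)/(2T)\ge\eta>0$. Consider the excursions whose only net effect is to move $C$ to $y$. Their rate is at least $(c-o(1))\varepsilon^{N}$ if $y$ is a neighbor of $x$. It is at least $(c-o(1))\varepsilon^{2N-1}$ if $x$ has a negative neighbor. Here $c>0$ depends only on $F,p,N,\eta$.*

**Lemma 6.** *There is a constant $c_0\ge1$, depending only on $F,p,N$, with the following property. For every nonempty $U\subsetneq\mathcal P$ there is a point $x'\in\mathcal P\setminus U$ such that, for every limit law and every integer $k\ge0$ with $k+4N\le T/2$,*
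$$\sum_{\alpha\text{ locked}:\ A_U=k}\pi(\alpha)\,a_{x'}(\alpha)\ \le\ c_0\,(k+1)\,\pi(\text{locked},\ A_U=k+1).$$

**Theorem 1.** *Let $F$ be any non-constant Boolean function, and let $N\ge2$. There are constants $\theta>0$ and $\Gamma$, depending only on $F,p,N$, such that for all $m$ and all $T\ge m/K+1$, every limit law satisfies*
$$\pi(M\ge\theta m)\ \ge\ 1-\Gamma e^{-\theta m}.$$

Lemmas 1–3 show that an unfrozen machine spends almost all its time in locked states. Lemmas 4 and 5 identify two time scales. A clause moves within a component on the scale $s^N$, and it can be sent to another component on the scale $s^{2N-1}$. Lemma 6 compares the flows into and out of a poorly covered set $U$, on the scale that governs $U$. Theorem 1 follows by applying this comparison along a growing chain of sets.

#### 3.1.1 Proof of Lemma 1

Without slips, TAs only move up. In a state that is not at rest, a slip-free move has probability bounded away from zero as $\varepsilon\to0$. The expected time to reach rest is therefore $O(1)$. Each step offers a bounded number of opportunities to slip, each of probability $\varepsilon$. Hence
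$$\Pr(\text{size}\ge j\mid\text{a burst starts})=O(\varepsilon^{j-1}).\tag{1}$$

In a rest state $\omega$, a burst starts with probability $\sigma(\omega)\varepsilon+O(\varepsilon^2)$, where $\sigma(\omega)>0$ unless $\omega$ is frozen. So the states that are not at rest have stationary mass $O(\varepsilon)$. By (1), $R$ describes one slip followed by slip-free steps until rest.

The chain observed only at rest has transition matrix $I+\varepsilon\,\mathrm{diag}(\sigma)(R-I)+O(\varepsilon^2)$, and the restriction of $\pi_s$ is invariant for it. In the limit, the measure $\pi(\omega)\sigma(\omega)$ is invariant for $R$, so its support is a union of closed classes. Each frozen state is also a closed class. ∎

#### 3.1.2 Proof of Lemma 2 and Lemma 3

*Proof of Lemma 2.* While $C$ is idle and an open point exists, a sample of that point with one slip can lower any chosen TA of $C$. The other clauses receive no slips, so their votes never increase. If $C$ ever becomes true at an open point, we present that point until $C$ is held, let the burst finish, and stop.

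Suppose $C$ is not void. Lower its excluded TAs to state 1. Then lower one included literal $\ell$ until it is excluded. Unless we have stopped, there are two cases.

1. $C$ is false at all negative points. The state is then at rest. If it is frozen, we stop. Otherwise we repeat the procedure with the shorter clause.
2. $C$ is true at a negative point $z$. Then $\ell$ is false at $z$. A Type II update at $z$ includes $\ell$ again and raises the other literals false at $z$. We lower $\ell$ and present $z$ again, for $N$ Type II updates in total. The first $N-1$ of them restore the previous clause and hence a rest state. After the last, $C$ includes all $n$ literals false at $z$, so it is void or a minterm. We let the burst finish.

The empty clause is true at a negative point, so the procedure terminates. This proves the first claim.

Now let $v(y)\le T-2$. Then $y$ stays open throughout, even when $C$ is true at $y$, and no frozen state occurs. In Case 2 the clause is not empty, since we would have stopped at $y$. It thus includes a literal true at $z$, and it ends void.

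It remains to treat a void clause. Choose an included complementary pair. Exclude all literals that are false at $y$, leaving the member of the pair until last. This takes at most $nN$ slips and makes $C$ true at $y$, so it can be held there.

Finally, the previously held clauses have not changed. Their points gain no votes, except possibly the point where $C$ is held, which is open. So they are still held. ∎

*Proof of Lemma 3.* Start in any rest state. A clause that is neither void nor a minterm is idle. By the first claim of Lemma 2, we can remove such clauses one at a time, unless we reach a frozen state.

Suppose that all clauses are now void or minterms. If one of them is idle, then
$$\sum_{x\in\mathcal P}\min(v(x),T-1)\le m-1<K(T-1),$$
so some positive $y$ has $v(y)\le T-2$. The second claim of Lemma 2 then increases the number of held clauses. Once all clauses are held, slips at their own points can lower all excluded TAs to state 1. Thus $R$ can reach a locked or frozen state from every rest state.

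Since $N\ge2$, a simple burst returns a locked state to itself. Lemma 1 now gives the first claim.

It also follows that, from any rest state, the expected number of bursts before a locked or frozen state is $O(1)$. By (1), the probability that a non-simple burst occurs before then, and that the first one has size at least $i$, is $O(\varepsilon^{i-1})$. Induction on $j$ shows that the excess reaches $j$ with probability $O(\varepsilon^j)$. Starting the excursion costs one more factor $O(\varepsilon)$. ∎

The restriction of $\pi_s$ to locked and frozen states is invariant for the chain observed on those states. Frozen states cannot be left. Hence every set $E$ of locked states satisfies
$$\sum_{\alpha\in E}\pi_s(\alpha)\,\mathrm{rate}(\alpha\to E^c)=\sum_{\alpha\text{ locked},\ \alpha\notin E}\pi_s(\alpha)\,\mathrm{rate}(\alpha\to E).\tag{2}$$

#### 3.1.3 Proof of Lemma 4 and Lemma 5

*Proof of Lemma 4.* (a) At rest, the points at which a non-void clause is true form a subcube of one component. If the clause receives no slip, it can only shrink, and only by Type I Feedback at a point where it remains true. So a burst of size $j$ lowers $A_U$ by at most $j$. If $A_U\le T-1$, all clauses counted by $A_U$ are held, and one slip cannot exclude any of their literals. This proves (a).

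(b) Consider a burst that starts with a clause $C$ held at $x$. Excluding a literal takes $N$ slips. With fewer than $N$ slips, $C$ therefore remains the minterm of $x$, and none of its excluded TAs rises.

With at most $2N-1$ slips, at most one of its $n$ literals is ever excluded. Call it $\ell$. Then $C$ can be true only at $x$ and at the neighbor $x'$ where $\ell$ is false.

- Suppose $x'$ is positive. Then Type II Feedback never changes $C$, and Type I Feedback never makes a clause void. So $C$ stays true at $x$ or at $x'$.
- Suppose $x'$ is negative. Then $\neg\ell$ never rises. Each Type II update raises $\ell$ and the negations of the other $n-1$ literals. The clause ends as the minterm of $x$ unless one of these negations becomes included. If they start in state 1, this takes at least $N$ Type II updates. Before the $N$th update, $\ell$ must be excluded after having been raised at least $N-1$ times. So at least $2N-1$ slips must lower $\ell$.

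The burst in which $C$ first leaves its component gives it at least $N$ slips. If no earlier burst did so, its excluded TAs are still in state 1 when this burst starts. The two cases then show that it receives at least $2N-1$ slips. ∎

*Proof of Lemma 5.* A sample of $y$ selects $C$ with probability at least $\eta$, whether or not $C$ is true at $y$. In the paths below, we require only that the other clauses do not slip. This costs a factor $1-o(1)$.

Let $y$ be a neighbor of $x$, and let $\ell$ be the literal of $C$ that is false at $y$. Use $N$ consecutive samples of $y$ to lower $\ell$, and $N$ more to include $\neg\ell$. This has probability at least $(p_y\eta)^{2N}\varepsilon^N(1-o(1))$, and it makes $C$ the minterm of $y$.

Next, let $z$ be a negative neighbor of $x$, and let $\ell$ be the literal of $C$ that is false at $z$. Lower $\ell$ by $N$ states using samples of $y$. Then alternate $N$ Type II updates at $z$ with $N-1$ further slips of $\ell$. This has probability at least $(p_y\eta\varepsilon)^{2N-1}(p_z/2)^N(1-o(1))$. It makes $C$ void, because $K\ge2$ implies $n\ge2$.

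While $C$ is void, simple bursts in other clauses have no net effect, and the next slip in $C$ is uniform over its $2n$ TAs. As in Lemma 2, at most $nN$ prescribed slips make $C$ true at $y$. Then $N$ samples of $y$ make it the minterm of $y$. This continuation has probability at least $(2n)^{-nN}(p_y\eta)^N-o(1)$.

In both cases $y$ is open. With probability $1-o(1)$, the current burst has no further slip and all remaining bursts are simple. The excursion then ends in the required state. ∎

#### 3.1.4 Proof of Lemma 6

If $U$ is not a union of components, choose a positive $x'\notin U$ with a neighbor $y\in U$, and put $\kappa=N$. Otherwise choose any $y\in U$ and a positive $x'\notin U$ with a negative neighbor, and put $\kappa=2N-1$. Such a point exists in every component, because the cube is connected and $F$ is non-constant.

Apply (2) to the set $E$ of locked states with $A_U\le k$. By Lemma 5 with $\eta=1/4$, the left side is at least
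$$(c-o(1))\,\varepsilon^\kappa\sum_{\alpha\text{ locked}:\ A_U=k}\pi_s(\alpha)\,a_{x'}(\alpha).$$
It therefore suffices to prove that every locked $\alpha\notin E$ satisfies
$$\mathrm{rate}(\alpha\to E)\le\big(c_1(k+1)\,\mathbf 1\{A_U(\alpha)=k+1\}+o(1)\big)\,\varepsilon^\kappa .\tag{3}$$

We first need a version of (1) with a uniform constant. Suppose that all clauses are held, $A_U\le T/2$, and $C$ is held in $U$. For $i\le\kappa$ and small $\varepsilon$, we claim that
$$\Pr(\text{the next step starts a burst whose first }i\text{ slips are in }C)\le(c_2\varepsilon)^i.\tag{4}$$
Until the $i$th slip of such a burst, only $C$ moves. By the proof of Lemma 4(b), every positive point at which it is true lies in $U$. At these points, and at negative points, the selection probability is at least $1/4$. So while the burst lasts, $C$ moves in each step with probability at least $p_{\min}/4-o(1)$. It can move at most $4nN$ times between slips. The expected number of steps until rest or the next slip is thus bounded independently of $m$ and $T$. Each step gives $C$ at most $2n$ opportunities to slip, and (4) follows.

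**Case 1: $\kappa=N$.** By Lemma 3, we may discard excursions of excess at least $N$. If no burst gives $N$ slips to one clause, the excursion returns to $\alpha$. Otherwise one burst has size $N$, with all slips in one clause $C$, and all other bursts are simple. The large burst comes first, since a simple first burst would end the excursion.

Let $C$ start at $x$. The point $x$ remains open, so if $C$ ends this burst true at $x$, it is held there. Otherwise it has become the minterm of a positive neighbor. That requires Type I Feedback at the neighbor while $C$ is true there, so the neighbor is open *with the vote of $C$ counted*.

In either case all clauses are held, and the later simple bursts change no clause. Hence $E$ is entered only if $A_U(\alpha)=k+1$ and $C$ is one of these $k+1$ clauses. Now (4) gives (3).

**Case 2: $\kappa=2N-1$.** We may assume that the excess is at most $2N-2$. The non-simple bursts then have total size at most $4N-4$. If $A_U\ge T-1$ in any rest state of the excursion, Lemma 4(a) shows that the final value is at least $T-4N+3>k$. So in an excursion that enters $E$, all clauses in $U$ are held in every rest state.

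Some clause $C$ that starts in $U$ must leave it. By Lemma 4(b), this uses the whole excess. There is one burst of size $2N-1$, or there are two of size $N$, with all their slips in $C$. All other bursts are simple. Therefore no other clause leaves $U$, and $A_U(\alpha)=k+1$. Moreover, until $C$ leaves, the votes outside $U$ do not change, so all clauses are held in every rest state.

The first burst is again a large one. By (4), the case of one large burst has rate at most $(c_2\varepsilon)^{2N-1}$ for each $C$.

In the case of two large bursts, the first has rate at most $(c_2\varepsilon)^N$. Afterwards, the state becomes locked as soon as the excluded TAs of $C$ return to state 1, which takes at most $nN$ downward moves. Each step at rest makes such a move with probability at least $(p_{\min}/4-o(1))\varepsilon$, and simple bursts never reverse one. So the expected number of steps at rest, before locking or another non-simple burst, is at most $c_3/\varepsilon$ for small $\varepsilon$. By (4), the rate for each $C$ is at most
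$$(c_2\varepsilon)^N\cdot\frac{c_3}{\varepsilon}\cdot(c_2\varepsilon)^N=c_2^{2N}c_3\,\varepsilon^{2N-1}.$$
Summing over the $k+1$ choices of $C$ proves (3). Dividing (2) by $\varepsilon^\kappa$ and passing to the limit proves the lemma. ∎

#### 3.1.5 Proof of Theorem 1

Frozen states have $M\ge T>m/K$. By Lemma 3, it remains to treat locked states, and all events below are restricted to them. We may assume that $m$ is large, by increasing $\Gamma$.

Fix $x\in\mathcal P$. Put $U_1=\{x\}$, and obtain $U_{i+1}$ from $U_i$ by adding the point $x'$ of Lemma 6. Then $U_K=\mathcal P$ and $A_{U_K}=m$.

Suppose that $\pi(A_{U_{i+1}}<\beta m)\le\delta$, where $0<\beta\le1$. Put $\beta'=\beta/(16c_0K)$. For $k<2\beta'm$ and large $m$, we have
$$k+4N\le4\beta'm\le\min(T/2,\ \beta m/2).$$
If $A_{U_i}=k$ and $A_{U_{i+1}}\ge\beta m$, then $a_{x'}\ge\beta m/2$. Lemma 6 therefore gives
$$\pi(A_{U_i}=k)\le\delta+\frac{2c_0(k+1)}{\beta m}\,\pi(A_{U_i}=k+1)\le\delta+\tfrac12\,\pi(A_{U_i}=k+1).$$
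Starting from any $k<\beta'm$, this inequality can be iterated at least $\beta'm$ times. Hence
$$\pi(A_{U_i}<\beta'm)\le m\,(2\delta+2^{-\beta'm}).$$

Begin at $U_K$ with $\beta=1$ and $\delta=0$, and apply this step $K-1$ times. It follows that $a_x$ is at least a constant multiple of $m$, except with probability exponentially small in $m$. A union bound over $x\in\mathcal P$ completes the proof. ∎

### 3.2 Parity and Other Functions with Separated Sub-patterns

Call $F$ *separated* if $K\ge2$ and no two positive points are neighbors. XOR and parity on $n\ge2$ bits are examples. At rest, every clause is then void or a minterm, so the target can be met only if $m\ge KT$.

For an allocation $a$, put
$$w_x=\frac{p_x(T-a_x)}{2T},\qquad W=\sum_{x\in\mathcal P}w_x .$$
The *squared hinge loss* on the positive points is
$$L=\sum_{x\in\mathcal P}p_x\max(T-v(x),0)^2 .$$

**Theorem 2.** *Let $F$ be separated, $T\ge2$ and $m<KT$. If $N\ge2$, every limit law satisfies*
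$$M\ge\min\{T-1,\ m-(K-1)(T-1)\}$$
*with probability one, and $\pi(M=0)=0$ if and only if $m>(K-1)(T-1)$. If $N=1$, then $\pi(M=0)>0$.*

**Lemma 7.** *Let $F$ be separated, $N\ge3$ and $m\le K(T-1)$. Under every limit law, the allocation has the stationary distribution of the irreducible continuous-time chain that moves one clause from $x$ to $y\ne x$ at rate*
$$a_x\,\frac{(W-w_x)^{2N-1}}{w_x^{\,2N-2}}\,J_a(x,y).\tag{5}$$
*For $a_x\ge1$, the coefficients satisfy $\sum_yJ_a(x,y)\le n$. They vanish if $a_y=T-1$, and otherwise they are at least a positive constant $c_4$ depending only on $F,p,N$.*

*If $F$ is parity and the negative points are equiprobable, there is a symmetric matrix $J$ such that $J_a(x,y)\to J(x,y)$ as $W\to0$, uniformly over $T$ and over allocations with $\max_y a_y\le T-2$.*

**Theorem 3.** *Let $F$ be parity on $n\ge2$ bits, with equiprobable negative points and arbitrary probabilities on the positive points. Fix $N\ge3$. Let $m$ and $T$ vary so that the shortage $D=KT-m$ satisfies $D\to\infty$ and $D/T\to0$. Then, in probability under the limit laws,*
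$$\frac{T-v(x)}{D}\ \longrightarrow\ \frac{1/p_x}{\sum_{y\in\mathcal P}1/p_y}\qquad(x\in\mathcal P).$$
*Moreover, $L/L_{\min}\to1$ in probability, where $L_{\min}$ is the least loss of any $m$ clauses that give no vote to a negative point.*

Theorem 2 needs only the lemmas of Subsection 3.1. Lemma 7 gives the exact leading rates, and it is proved in Appendix 1. Theorem 3 then follows by using $L$ as a Lyapunov function.

#### 3.2.1 Proof of Theorem 2

Let $N\ge2$, and first suppose $m>K(T-1)$. Each positive point is a component. By Lemma 4(a), $Z=\sum_{x\in\mathcal P}\min(v(x),T-1)$ never decreases under $R$. An idle clause always exists, since at most $K(T-1)$ clauses are held. If some positive $y$ has $v(y)\le T-2$, Lemma 2 moves an idle clause to an open point, which increases $Z$. So every recurrent state of $R$ has $M\ge T-1$, and Lemma 1 applies.

Now suppose $m\le K(T-1)$. No frozen state exists, so $\pi$ is supported on locked states. There, $a_x\ge m-(K-1)(T-1)$ for every $x$.

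In an excursion that changes the state, consider the first burst that ends with some clause away from its initial point. All clauses are held until this burst starts, so Lemma 4(b) forces an excess of at least $2N-2$. Every locked state is thus left at rate $O(\varepsilon^{2N-1})$. By Lemma 5, each move to a point with $a_y\le T-2$ has rate at least a positive multiple of $\varepsilon^{2N-1}$. Equation (2), applied to single states, shows that the support of $\pi$ is closed under these moves. They connect all allocations, so every allocation has positive probability. An allocation with a zero entry exists exactly when $m\le(K-1)(T-1)$.

Finally, let $N=1$. In any rest state, choose an open point $y$ and a positive $x\ne y$. For any clause at $x$, one slip on a sample of $y$ excludes a literal, and one Type II update then makes the clause void. Repeating this leads to $v(x)=0$ by simple bursts. So every closed class of $R$ contains a state with $M=0$, and Lemma 1 gives $\pi(M=0)>0$. ∎

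#### 3.2.2 Proof of Theorem 3

In this proof, $o(1)$ refers to the limit in the theorem and is uniform over allocations. Put
$$d_x=T-a_x,\qquad \Delta=\sum_xp_xd_x,\qquad \varphi_x=\frac{p_xd_x}{\Delta},\qquad \psi(t)=\frac{(1-t)^{2N-1}}{t^{2N-2}},$$
and let $\Psi=\sum_x\psi(\varphi_x)$. All sums run over $\mathcal P$. We have $p_{\min}D\le\Delta\le D$, $W=\Delta/(2T)=o(1)$ and $a_x/T=1-o(1)$. Both $\psi(t)$ and $t\psi(t)$ are strictly decreasing, and $\Psi\ge\psi(1/K)>0$.

The rate (5) equals $a_xW\psi(\varphi_x)J_a(x,y)$. The move changes $L$ by $2\Delta(\varphi_x-\varphi_y)+p_x+p_y$. The drift of $L$ is therefore
$$\Delta^2\big(B+o(1)\Psi\big),\qquad B=\sum_{x\ne y}\psi(\varphi_x)J_a(x,y)(\varphi_x-\varphi_y).\tag{6}$$
Let $t=\min_x\varphi_x$, and let $\delta_0>0$ be a small constant.

**Case 1: $t\le\delta_0$.** Let $x$ attain the minimum, and choose $y$ with $\varphi_y\ge1/K$. Then $d_y\ge2$ for large $D$, so $J_a(x,y)\ge c_4$. The positive terms of $B$ sum to at most $nK\,t\psi(t)$. Hence
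$$B\le\psi(t)\big(nK\delta_0-c_4(1/K-\delta_0)\big).$$
Since $\Psi\le K\psi(t)$, a small enough $\delta_0$ gives $B\le-c_5\Psi$ with $c_5>0$.

**Case 2: $t>\delta_0$.** Now $\Psi$ is bounded, and all $d_x\ge2$ for large $D$. By the last part of Lemma 7,
$$B=\tfrac12\sum_{x\ne y}J(x,y)\big(\psi(\varphi_x)-\psi(\varphi_y)\big)(\varphi_x-\varphi_y)+o(1).$$
Every term is nonpositive, and $J(x,y)\ge c_4$. The sum vanishes only if all $\varphi_x$ equal $1/K$.

Fix $\delta>0$, and let $E_\delta$ be the event $\max_x|\varphi_x-1/K|\ge\delta$. By the two cases and compactness, the drift (6) is eventually at most $-c_\delta D^2$ on $E_\delta$, for some $c_\delta>0$. Elsewhere it is at most $o(1)D^2$. Its stationary mean is zero, so $\pi(E_\delta)\to0$.

Thus the products $p_xd_x$ are asymptotically equal. Together with $\sum_xd_x=D$, this gives the first claim, and it gives $L/D^2\to(\sum_x1/p_x)^{-1}$.

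Any $m$ clauses that give no vote to a negative point satisfy $\sum_x\max(T-v(x),0)\ge D$. By the Cauchy–Schwarz inequality, $L_{\min}\ge D^2(\sum_x1/p_x)^{-1}$. The second claim follows. ∎

**Remark 1.** For XOR with $m/2<T\le m$ and $T,N\ge2$, Theorem 2 gives each sub-pattern at least $\min(T-1,\ m-T+1)\ge m-T$ clauses. This proves the conjecture of [4], and $T$ may be as large as $m$. For the values $m=5$ and $T=3$ simulated there, the bound is the observed two clauses.

**Remark 2.** For $m\ge K^2$, Theorems 1 and 2 give a margin proportional to $m$ for every target that cannot be met. Such a target has $m<KT$, and so $T>K$. If $F$ is separated, Theorem 1 covers $m\le K(T-1)$, and Theorem 2 gives $M\ge T-1$ otherwise. If $F$ is not separated, two neighboring positive points can share their clauses. Then $m<(K-1)T\le K(T-1)$, and Theorem 1 applies.

### 3.3 The Allocation for the XOR-relation

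For XOR we can allow a shortage of any size and any probabilities on the four inputs. Let $X=(0,1)$ and $Y=(1,0)$, and assume without loss of generality that $p_X\ge p_Y$. With $a$ clauses at $X$, the loss is $p_X(T-a)^2+p_Y(T-m+a)^2$. Its minimizer over the real line is
$$a^*=\frac{T(p_X-p_Y)+mp_Y}{p_X+p_Y}.$$

**Lemma 8.** *Let $F$ be XOR, $N\ge3$ and $m\le2T-2$. There is a positive function $G(\alpha,\beta)$, nonincreasing in $\alpha$ and nondecreasing in $\beta$, with the following property. Consider two allocations with $a_X=a$ and $a_X=a+1$, and put*
$$\alpha=\frac{p_X(T-a-1)}{2T},\qquad\beta=\frac{p_Y(T-m+a)}{2T}.$$
*The coefficient in (5) is $G(\alpha,\beta)$ for the move from $a+1$ to $a$, and $G(\beta,\alpha)$ for the reverse move.*

**Theorem 4.** *Let $F$ be XOR, $N\ge3$ and $m\le2T-2$. Put $\gamma=p_X(T-m)/(p_YT)$.*

1. *As $N\to\infty$, $\ \pi\big(|a_X-\min(a^*,m)|<1\big)\to1$.*
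2. *If $\gamma\le\gamma_0<1$, then $\pi(M=0)\le4\cdot2^{-bm}$, where $b=\min\{1/3,\ p_Y(1-\gamma_0)/2\}$. This bound does not depend on $N$.*
3. *If $\gamma>1$, then $\pi(M=0)\ge\exp\!\big(-m\gamma^{-(4N-3)}\big)$.*

Lemma 8 rests on a partial order that all the XOR updates preserve. It is proved in Appendix 2.

#### 3.3.1 Proof of Theorem 4

By Lemma 7, $a_X$ follows a birth–death chain on the integers from $\max(0,m-T+1)$ to $\min(m,T-1)$. Write $\pi(a)$ for its stationary law. Take $\alpha,\beta$ as in Lemma 8, and put $\alpha^+=\alpha+p_X/(2T)$ and $\beta^+=\beta+p_Y/(2T)$. Detailed balance and (5) give
$$\frac{\pi(a+1)}{\pi(a)}=\frac{m-a}{a+1}\left(\frac{\alpha^+}{\beta^+}\right)^{2N-1}\left(\frac{\alpha}{\beta}\right)^{2N-2}\frac{G(\beta,\alpha)}{G(\alpha,\beta)}.\tag{7}$$
The last factor is at least 1 if $\alpha\ge\beta$, and at most 1 if $\alpha\le\beta$. Also,
$$2T(\alpha-\beta)=(p_X+p_Y)(a^*-a)-p_X,\qquad 2T(\alpha^+-\beta^+)=(p_X+p_Y)(a^*-a)-p_Y .$$
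Both differences are positive when $a+1\le a^*$, and both are negative when $a\ge a^*$.

1. As $N\to\infty$, the ratio (7) tends to infinity for $a+1\le a^*$ and to zero for $a\ge a^*$. We have $m/2\le a^*<T$. So $\pi$ concentrates on $\lfloor a^*\rfloor$ and $\lceil a^*\rceil$ if $a^*\le\min(m,T-1)$, and on $\min(m,T-1)$ otherwise. In each case the distance to $\min(a^*,m)$ is less than 1.

2. If $T\le m$, no allocation has a zero entry. So assume $T>m$, in which case $a$ ranges over $0,\dots,m$. We have
$$m-a^*=\frac{p_YT(1-\gamma)}{p_X+p_Y}\ge bm .$$
For $a\ge(1-b)m$, the ratio (7) is thus at most $(m-a)/(a+1)\le1/2$. For $a+1\le bm$, it is at least $(m-a)/(a+1)\ge2$. Hence $\pi(m)$ and $\pi(0)$ are each at most $2^{1-bm}$.

3. Here $T>m$, and both $\alpha/\beta$ and $\alpha^+/\beta^+$ are at least $\gamma$ for every $a<m$. Put $h=\gamma^{-(4N-3)}$. Then (7) gives $\pi(m-k)\le\binom mk h^k\pi(m)$. Summing over $k$ yields $\pi(m)\ge(1+h)^{-m}\ge e^{-mh}$. ∎

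**Remark 3.** For $p_X>p_Y$, the transition $\gamma=1$ lies at $T/m=p_X/(p_X-p_Y)$. Below it, the number of clauses needed for a given confidence is bounded independently of $N$. Above it, Theorem 1 still guarantees learning, but the number of clauses must grow exponentially with $N$. In particular, the constants of Theorem 1 cannot be made independent of $N$.

## 4 Conclusions

A TM does not have to meet its voting target in order to learn. With fine granularity and enough clauses, it represents any non-constant Boolean function almost all the time, even when its clauses never settle. The target controls how the clauses are shared. In the regimes of Theorems 3 and 4, it drives them to the minimizer of a squared hinge loss.

The results concern noise-free data and positive-polarity clauses. Training time tends to infinity first and $s$ second, so the granularity required may depend on $m$ and $T$. In locked states the clauses are minterms, and we make no claim about unseen inputs. The allocation at a fixed $s$, and its exact form for other functions, remain open.

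## References

[1] O.-C. Granmo, "The Tsetlin Machine – A Game Theoretic Bandit Driven Approach to Optimal Pattern Recognition with Propositional Logic," arXiv:1804.01508, 2018.

[2] M. L. Tsetlin, "On Behaviour of Finite Automata in Random Medium," *Avtomat. i Telemekh.*, vol. 22, no. 10, pp. 1345–1354, 1961.

[3] X. Zhang, L. Jiao, O.-C. Granmo, and M. Goodwin, "On the Convergence of Tsetlin Machines for the IDENTITY- and NOT Operators," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 44, no. 10, pp. 6345–6359, 2022.

[4] L. Jiao, X. Zhang, O.-C. Granmo, and K. D. Abeyrathna, "On the Convergence of Tsetlin Machines for the XOR Operator," arXiv:2101.02547, 2021; *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 45, no. 5, pp. 6072–6085, 2023. Numbering refers to the arXiv version.

[5] L. Jiao, X. Zhang, and O.-C. Granmo, "On the Convergence of Tsetlin Machines for the AND and the OR Operators," arXiv:2109.09488, 2021.

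[6] X. Zhang, L. Jiao, and O.-C. Granmo, "Convergence Analysis of Tsetlin Machines under Noise-Free and Noisy Training Conditions: From 2 Bits to $k$ Bits," in *ICLR*, 2026.

[7] M.-B. Belaid, J. Sharma, L. Jiao, O.-C. Granmo, P.-A. Andersen, and A. Yazidi, "Generalized Convergence Analysis of Tsetlin Automaton Based Algorithms: A Probabilistic Approach to Concept Learning," in *AAAI*, pp. 15524–15531, 2025.

[8] M. Shende, R. Helin, O.-C. Granmo, and V. I. Zadorozhny, "Loss-Guided Tsetlin Machines: Making the Learning Objective Explicit," arXiv:2611.26114, 2026.

[9] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*. Springer, 1984.

[10] H. P. Young, "The Evolution of Conventions," *Econometrica*, vol. 61, no. 1, pp. 57–84, 1993.

[11] T. M. Liggett, *Interacting Particle Systems*. Springer, 1985.

## Appendix 1: Proof of Lemma 7

**The leading excursions.** As in the proof of Theorem 2, an excursion that changes the state has excess at least $2N-2$. Those of larger excess have rate $o(\varepsilon^{2N-1})$.

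Two bursts of size $N$ cannot move a clause. Each allows at most one Type II update, so the negations of its literals reach at most state $3\le N$.

By the proof of Lemma 4(b), the first burst must therefore have the following form. It involves one clause $C$ at a point $x$, a neighbor $z$ of $x$, and the literal $\ell$ of $C$ that is false at $z$. Slips lower $\ell$ exactly $2N-1$ times, Type II updates at $z$ raise it $N$ times, and Type I Feedback never raises it. The clause ends in a void state that depends only on $x$ and $z$. All later bursts are simple.

**The rate of the first burst.** Put $q_z=p_z(T+1)/(2T)$. Up to factors $1+O(\varepsilon)$, the relevant probabilities per step are:

- $\varepsilon(W-w_x)$ for a slip that lowers $\ell$;
- $w_x$ for Type I Feedback at $x$, which must be avoided;
- $q_z$ for a Type II update, available only while $\ell$ is excluded.

The first slip contributes $\varepsilon(W-w_x)$. Each later slip contributes $\varepsilon(W-w_x)/w_x$ if $\ell$ is included, and $\varepsilon(W-w_x)/(w_x+q_z)$ if $\ell$ is excluded. Each Type II update contributes $q_z/(w_x+q_z)$.

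Extract the factor $\varepsilon(W-w_x)/w_x$ from each of the $2N-2$ later slips. From the $N$th slip on, what remains is the probability of a path of the quantity $N+1-(\text{state of }\ell)$ under the following walk. It starts at 1. From 0 it steps up. From any positive integer it steps up with probability $\rho/(1+\rho)$, where $\rho=w_x/q_z$, and down otherwise. Let $H(\rho)$ be the probability that this walk is at 0 after $2N-1$ steps. The rate of the burst, for given $C$ and $z$, is
$$(1+o(1))\,\varepsilon^{2N-1}\,\frac{(W-w_x)^{2N-1}}{w_x^{2N-2}}\,H(w_x/q_z).$$

The function $H$ is positive, and $H(\rho)\to1$ as $\rho\to0$. It is nonincreasing, because two such walks have the same parity and can be coupled so that they never cross.

**The destination.** Let $b$ be the allocation of the other $m-1$ clauses. By Lemma 4(a), simple bursts keep $v(y)\ge b_y$ at rest for every positive $y$. So the final allocation is $b$ with one clause added. Let $Q_{x,z}(y)$ be the probability under $R$ that it is added at $y$, and put
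$$J_a(x,y)=\sum_{z\text{ neighbor of }x}H(w_x/q_z)\,Q_{x,z}(y).\tag{8}$$
Apply (2) to the set of locked states with a given allocation, and divide by $\varepsilon^{2N-1}$. This shows that the law of the allocation is stationary for the rates (5). Clearly $\sum_yJ_a(x,y)\le n$, and $J_a(x,y)=0$ if $y\ne x$ and $a_y=T-1$.

Until $C$ first becomes a positive minterm, slips in the other clauses have no net effect, and $C$ follows a chain of its own, which we call the *one-clause chain*:

- If $C$ is void, a uniformly chosen TA is lowered.
- Otherwise, a point at which $C$ is true is chosen, and slip-free feedback is applied there. A positive $y$ has weight $p_y(T-b_y-1)/(2T)$, and a negative $z'$ has weight $q_{z'}$.

If the first positive minterm is that of $y$, and $b_y\le T-2$, then $y$ is the destination.

**Reaching any destination by Type II updates.** Fix a positive $y$ and a void state with an included complementary pair on coordinate $i$. Lower this pair to state $N+1$ and all other TAs to state 1.

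Two points differ from $y$ in every coordinate other than $i$. They are neighbors, so one of them, $z'$, is negative. Lower the member of the pair that is false at $z'$, and apply a Type II update at $z'$. Do this $N$ times in total. The clause now includes the pair and all literals true at $y$, and nothing else. One more slip makes it the minterm of $y$.

This path has bounded length and passes through no other minterm. Each slip has probability $1/(2n)$, and each choice of $z'$ has probability at least $p_{\min}/2$. Since $H(w_x/q_z)\ge H(1/p_{\min})$, we obtain $J_a(x,y)\ge c_4$ whenever $a_y\le T-2$. Irreducibility follows.

**The limit for parity.** Suppose that $\max_y a_y\le T-2$ and $W\to0$. A non-void clause that is not a positive minterm is true at a negative point. So the one-clause chain converges to the chain in which positive points have weight zero and negative points have equal weights.

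By the path above, this limiting finite chain reaches a positive minterm from every state. The absorption probabilities therefore converge. Also $H(w_x/q_z)\to1$. Hence $J_a$ converges uniformly to a matrix $J$.

Translation by $x\oplus y$ preserves parity, preserves the limiting chain, and exchanges $x$ and $y$. Thus $J(x,y)=J(y,x)$. ∎

## Appendix 2: Proof of Lemma 8

In both moves, the other clauses have allocation $b=(a,\ m-1-a)$, and both entries are at most $T-2$. So both moves use the one-clause chain of Appendix 1 with weights $\alpha>0$ at $X$ and $\beta>0$ at $Y$. Following (8), define
$$G(\alpha,\beta)=\sum_{z\in\{00,11\}}H(\alpha/q_z)\,Q_{X,z}(Y).$$
Exchanging the two input bits exchanges $X$ and $Y$ and fixes both negative points. The reverse move therefore has coefficient $G(\beta,\alpha)$.

Since $H$ is nonincreasing, it remains to prove the following claim. From any void state, the probability of ending at $X$ is nondecreasing in $\alpha$ and nonincreasing in $\beta$.

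Write $x_1,x_2$ for the input bits. For two states of a clause, write $\xi\succeq\xi'$ if the TAs of $\neg x_1$ and $x_2$ are at least as high in $\xi$ as in $\xi'$, and the TAs of $x_1$ and $\neg x_2$ are at most as high. Every update preserves this order.

- Lowering a given TA clearly preserves it.
- Feedback at $X$ raises $\neg x_1$ and $x_2$ if $x_1$ and $\neg x_2$ are both excluded. If this condition holds in $\xi'$, it holds in $\xi$. So the update preserves the order, and it moves every state upward in the order. Symmetrically, feedback at $Y$ preserves the order and moves every state downward.
- Feedback at $11$ raises $\neg x_1$ and $\neg x_2$ if both are excluded. Suppose it acts on $\xi'$ but not on $\xi$. Then $\neg x_2$ is excluded in $\xi$, so $\neg x_1$ is in state at least $N+1$ there. After the update, $\neg x_1$ is in state at most $N+1$ in $\xi'$, and raising $\neg x_2$ in $\xi'$ respects the order. The case where the update acts only on $\xi$ is symmetric, and so is feedback at $00$.

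Now let $\alpha\ge\alpha'$ and $\beta\le\beta'$. Run two copies in rounds from the same void state, the first with weights $(\alpha,\beta)$ and the second with $(\alpha',\beta')$. Each round lowers the same uniformly chosen TA in both copies. It then applies feedback at the times of Poisson clocks, with rates equal to the weights, until both copies are at rest. The clocks are shared, except for additional feedback at $X$ in the first copy and at $Y$ in the second. The first copy then always dominates the second.

A copy that is held remains held at the end of all later rounds, so we may continue until both are held. If the second copy is held at $X$, domination forces the first to be held at $X$ as well. This proves the claim and the lemma. ∎
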